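# The Price of Independent Sampling in Tensor Ring Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several randomized methods for tensor ring (TR) decomposition select a row of the subchain matrix by drawing one slice from each core independently. For order $N$ and TR-ranks $R$, the known guarantee is that such a product distribution dominates the leverage scores up to a factor $R^{2N-2}$. We ask which product distribution is best. We first show that $R^{2N-2}$ is exactly optimal among rules that compute each factor from one core. We then prove that, for fixed $R$, looking at neighboring cores lowers the factor to $R^{N+o(N)}$, while $R^N$ is unavoidable. The result covers unequal ranks and needs no assumption on the mode sizes or on the conditioning of the cores. It determines, up to a subexponential factor, the batch size needed for the sampled preconditioner of scaled block-randomized stochastic gradient descent. Finally, we give an explicit distribution for rings with one well-conditioned core, and show that the old exponent is the right one when $R$ is large compared with $N$.

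**Keywords:** Tensor ring decomposition · Random sampling · Leverage scores · Product distribution · Scaled gradient descent

**Mathematics Subject Classification:** 15A69 · 68W20

## 1 Introduction

Tensor networks represent large multi-way arrays by a few small factors. Two standard examples are the tensor train (TT) decomposition [9] and the tensor ring (TR) decomposition [16]. The latter writes a tensor of order $N$ as
$$
\mathcal X(i_1,\dots,i_N)=\operatorname{Tr}\big(G_1(i_1)G_2(i_2)\cdots G_N(i_N)\big),
$$
where $G_n(i_n)\in\mathbb R^{R_n\times R_{n+1}}$ is a lateral slice of the $n$-th core and $R_{N+1}=R_1$. Fitting the $n$-th core is a least squares problem. Its coefficient matrix, the subchain matrix $G^{\ne n}_{[2]}$, has one row for each choice of slices from the other $N-1$ cores, so it is natural to sample its rows.

Malik and Becker [7] proposed drawing these slices independently, each according to the leverage scores of its own core. Yu, Li and Zhou [15] built block-randomized stochastic gradient descent (TR-BRSGD) and its scaled version (TR-ScaledBRSGD) on the same sampling routine, with the $N-1$ distributions left as an input. They found the variance-minimizing distribution, which requires the full residual. They also considered three practical product distributions: uniform, leverage-based and Euclidean-based.

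The quality of a distribution is measured by its *oversampling factor*, the largest ratio of a row's leverage score to its probability. For equal ranks $R$, the best bound we know of for a product distribution is $R^{2N-2}$, from [7]. Later work avoided exponential growth by giving up independence. Malik [6] and Malik, Bharadwaj and Murray [8] draw each index conditionally on the earlier ones; see [2] for TT decomposition. These methods need far fewer rows, but they compute conditional distributions during each draw, whereas a product distribution needs only $N-1$ fixed tables. To our knowledge, how well these tables can be chosen has not been studied.

In this paper, we determine the growth rate of the best oversampling factor. For equal ranks, the worst-case values are as follows.

| Sampling method | Oversampling factor | Source |
|---|---|---|
| Best rule that computes each table from one core | exactly $R^{2N-2}$ | [7] and Theorem 3.1 |
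| Best product distribution, $R$ fixed, $N\to\infty$ | $R^{N+o(N)}$ | Theorem 3.2 |
| Best product distribution, $N$ fixed, $R\to\infty$ | $\Theta(R^{2N-2})$ | Theorem 3.10 |
| Dependent draws | $R^2$ | [8] |

The second line is our main result. Its difficulty is uniformity in the cores. A ring has no orthogonal form like that of a train, and the set of rings of given ranks need not be closed [5], so cancellations of any size can occur. The third line shows that degenerate cores can raise the cost to about $R^2$ per core on a short ring. We prove that this cannot continue along a long ring. The proof uses compactness and does not give an explicit $o(N)$ term.

Section 2 defines the oversampling factor and explains its role. Section 3 presents the results and the sampling algorithm. Section 4 gives two examples, and Section 5 lists open questions. The proofs are in the Appendix.

## 2 Preliminaries

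Write $[I]=\{1,\dots,I\}$ and let $E_{ab}$ denote a matrix unit. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm.

Fix a mode $n$ and put $m=N-1\ge1$. Relabel the cores $n+1,\dots,N,1,\dots,n-1$ as $1,\dots,m$, and denote their slices by $A_k(i_k)\in\mathbb R^{r_{k-1}\times r_k}$, $i_k\in[I_k]$. Thus $r_0,\dots,r_m$ are the TR-ranks in cyclic order. The row of $A=G^{\ne n}_{[2]}$ with index $i=(i_1,\dots,i_m)$ is the vectorization of
$$
A(i)=A_1(i_1)\cdots A_m(i_m).
$$
We assume throughout that $A\ne0$ and that all ranks are at most $R$. Set
$$
\Gamma=A^\intercal A,\qquad P=\prod_{k=0}^m r_k=R_1\cdots R_N,\qquad Q=\prod_{k=1}^m r_{k-1}r_k=\frac{P^2}{R_nR_{n+1}}.
$$

**Definition 2.1 (Leverage Scores).** The leverage score of row $i$ is
$$
\ell(i)=A(i,:)\,\Gamma^+A(i,:)^\intercal=\max_Y\frac{|\operatorname{Tr}(A(i)Y)|^2}{\sum_j|\operatorname{Tr}(A(j)Y)|^2}. \tag{2.1}
$$
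The maximum is over matrices $Y$ with nonzero denominator. Real and complex $Y$ give the same value.

**Definition 2.2 (Oversampling Factor).** For a probability distribution $q$ on the rows, let
$$
\Delta(q)=\max_{i:\ \ell(i)>0}\frac{\ell(i)}{q(i)}.
$$
We call $q$ a *product distribution* if $q(i)=p_1(i_1)\cdots p_m(i_m)$. The infimum of $\Delta(q)$ over product distributions is denoted by $\Delta^*$.

This factor controls both random quantities in TR-ScaledBRSGD. Let $Z=G_{n(2)}A^\intercal-X_{[n]}$ be the unfolded residual, so that the block gradient is $ZA$. For a batch $\mathcal F$ of independent draws from $q$, the gradient and Hessian estimates of [15] are, up to a common scalar,
$$
\mathfrak g=\frac1{|\mathcal F|}\sum_{i\in\mathcal F}\frac{Z(:,i)A(i,:)}{q(i)},\qquad
\mathfrak h=\frac1{|\mathcal F|}\sum_{i\in\mathcal F}\frac{A(i,:)^\intercal A(i,:)}{q(i)}.
$$
The next two lemmas are standard.

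**Lemma 2.1.** *Suppose that $\Delta(q)<\infty$. Then*
$$
\mathbb E\big\|(\mathfrak g-ZA)(\Gamma^+)^{1/2}\big\|_F^2\le\frac{\Delta(q)}{|\mathcal F|}\|Z\|_F^2,
$$
*and no constant below $\Delta(q)-1$ can replace $\Delta(q)$ for all $Z$. Further, let $\delta,\eta\in(0,1)$. If $|\mathcal F|\ge3\Delta(q)\delta^{-2}\log(2R^2/\eta)$, then with probability at least $1-\eta$,*
$$
(1-\delta)\Gamma\preceq\mathfrak h\preceq(1+\delta)\Gamma. \tag{2.2}
$$

**Lemma 2.2.** *Let $\ell'$ and $\ell''$ be the leverage scores formed from the cores $1,\dots,k$ and $k+1,\dots,m$, respectively. Then $\ell(i)\le\ell'(i_1,\dots,i_k)\,\ell''(i_{k+1},\dots,i_m)$.*

## 3 Proposed Distributions

### 3.1 One-core rules

A *one-core rule* chooses $p_k$ as a function of the $k$-th core. The function may depend on $k$, the order, the ranks and the mode sizes. All three practical distributions of [15] come from such rules. The leverage-based rule takes $p_k$ proportional to the leverage scores of the $k$-th core, and it turns out to be minimax in this class.

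**Theorem 3.1.** *The leverage-based rule always gives $\Delta(q)\le Q$. Conversely, for every choice of ranks and every one-core rule, the supremum of $\Delta(q)$ over cores with $I_k=r_{k-1}r_k$ is at least $Q$.*

The upper bound is due to Malik and Becker [7].

### 3.2 The best product distribution

We now let $p_k$ depend on a window of consecutive cores. It suffices to take $p_k(i)$ proportional to a positive semidefinite quadratic form in the entries of $A_k(i)$. The Euclidean-based and leverage-based distributions are both of this type.

> **Algorithm 1** (Windowed product distribution)
>
> **Input:** the slices $A_k(i)$ and a window length $L$.
>
> 1. For each $k$, form the matrix with rows $\operatorname{vec}(A_k(i))^\intercal$ and compute an orthonormal basis of its column space. Let $y_k(i)\in\mathbb R^{R^2}$ be the $i$-th row of the basis matrix, padded with zeros. Write $A_k(i)=M_k(y_k(i))$, where $M_k$ is linear and vanishes on the padded coordinates.
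> 2. Cut $[m]$ into $\lceil m/L\rceil$ intervals $J$ of length at most $L$.
> 3. For each $J$, let $\Gamma_J$ be the Gram matrix of the subchain formed by its cores. For $x=(x_k)_{k\in J}$ with $x_k\in\mathbb R^{R^2}$, put
> $$a_J(x)=\operatorname{vec}\prod_{k\in J}M_k(x_k),\qquad \ell_J(x)=a_J(x)^\intercal\Gamma_J^+a_J(x).$$
> Find real matrices $W_k\succeq0$ of trace one, $k\in J$, that minimize within a factor $2$ the quantity
> $$\lambda_J=\sup_{x:\ \ell_J(x)>0}\ \frac{\ell_J(x)}{\prod_{k\in J}x_k^\intercal W_kx_k}.$$
> 4. **Return** $p_k(i)\propto y_k(i)^\intercal W_k\,y_k(i)$ for $k\in[m]$.

**Theorem 3.2.** *For every $R$ and $\varepsilon>0$ there are constants $L=L(R,\varepsilon)$ and $C=C(R,\varepsilon)$ with the following property. For all orders, all mode sizes and all cores with ranks at most $R$, Algorithm 1 returns a product distribution with*
$$
\Delta(q)\le C(1+\varepsilon)^N R_1R_2\cdots R_N. \tag{3.1}
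$$
*Conversely, for every choice of ranks there are cores with $\Delta^*\ge R_1R_2\cdots R_N$.*

**Corollary 3.3.** *Let all ranks equal $R$. With the distribution of Theorem 3.2, the approximation (2.2) holds with probability at least $1-\eta$ whenever*
$$
|\mathcal F|\ge3C(1+\varepsilon)^NR^N\delta^{-2}\log(2R^2/\eta).
$$
*Conversely, there are cores with $\Gamma=I$ such that, for every product distribution and every $|\mathcal F|\le R^N/2$, the matrix $\mathfrak h$ is singular with probability at least $1/2$.*

**Remark 3.1.** The function $\log\lambda_J$ is convex in $(W_k)_{k\in J}$. Step 3 is therefore a convex problem whose size depends only on $R$ and $L$. For $L=1$, its exact solution gives the leverage-based distribution. When one core changes, only the tables of its window have to be recomputed.

### 3.3 A uniform bound for chains

Theorem 3.2 follows from a statement about infinite sequences of matrices. We will rewrite the subchain as an orthogonalized train of rank at most $R^2$. Such trains form a compact set, but their ranks alone give only $R^2$ per core. We therefore record the ring structure by a condition that survives limits.

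**Definition 3.1 (Chain).** Let $V=\mathbb C^{R^2}$, with standard basis $(e_i)$. A *chain* $B$ consists of finite-dimensional complex Hilbert spaces $H_0,H_1,\dots$ and linear maps $B_k:V\to\operatorname{Hom}(H_k,H_{k-1})$ such that
$$
\sum_i\|B_k(e_i)u\|^2\le\|u\|^2\qquad(k\ge1,\ u\in H_k). \tag{3.2}
$$
Put $B_{s,t}(x)=B_{s+1}(x_{s+1})\cdots B_t(x_t)$, and let $\mathcal A_{s,t}$ be the linear span of these products. An empty product is the identity. A *tail* is the part of a chain with indices $k\ge s$, for some $s$.

**Definition 3.2 (Cost).** The *cost* $c_B(s,t)$ is the infimum of $\prod_{k=s+1}^t\operatorname{Tr}W_k$ over Hermitian matrices $W_k\succeq0$ satisfying
$$
\|B_{s,t}(x)\|^2\le\prod_{k=s+1}^t x_k^*W_kx_k\quad\text{for all }x. \tag{3.3}
$$

Condition (3.3) is a multilinear form of Pietsch domination [11].

**Definition 3.3 (Admissible Chain).** A *ring form* with inner ranks $\rho_1,\dots,\rho_{\Lambda-1}$ is a multilinear form $\operatorname{Tr}(C_1(x_1)\cdots C_\Lambda(x_\Lambda))$, where $C_l$ is linear with values in $\mathbb C^{\rho_{l-1}\times\rho_l}$. The closing rank $\rho_0=\rho_\Lambda$ is unrestricted.

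A chain is *admissible* for a sequence $r_0,r_1,\ldots\in[R]$ if, for all $s<t$, $v\in H_s$ and $u\in H_t$, the form $v^*B_{s,t}(x)u$ is a limit of ring forms with inner ranks $r_{s+1},\dots,r_{t-1}$. For such a chain, put
$$
\hat c_B(s,t)=\frac{c_B(s,t)}{r_{s+1}\cdots r_t}.
$$
We call $B$ *subexponential* if $\limsup_{t\to\infty}\hat c_B(0,t)^{1/t}\le1$.

**Lemma 3.4.** *For every chain,*
$$
\|B_k(x)\|\le\|x\|,\qquad c_B(k-1,k)\le\dim H_k,\qquad c_B(s,t)\le c_B(s,k)\,c_B(k,t)\quad(s<k<t).
$$
*For fixed dimensions, $c_B(s,t)$ is upper semicontinuous in $B$.*

In particular, an admissible chain is subexponential if one of its tails is.

A family of subspaces $U_k\subseteq H_k$ is *invariant* if $B_k(x)U_k\subseteq U_{k-1}$ for all $k$ and $x$. Their dimensions may vary with $k$. The maps $B_k(x)$ are then block triangular with respect to $U_k\oplus U_k^\perp$. Deleting the off-diagonal blocks gives the *diagonal part* $B'$.

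**Lemma 3.5 (Diagonal Part).** *If $B$ is admissible, then $B'$ is an admissible chain. If, in addition, for every $\gamma>1$ there is a $C$ with $\hat c_{B'}(s,t)\le C\gamma^{t-s}$ for all $s<t$, then $B$ is subexponential.*

A chain has $\nu$ *blocks* if it comes with orthogonal decompositions $H_k=\bigoplus_{\alpha=1}^\nu H_k^\alpha$ such that every $H_k^\alpha$ is nonzero and $B_k=\bigoplus_\alpha B_k^\alpha$. A chain is *reduced* if, for every $k$, the maps $B_k(x)$, $x\in V$, have zero common kernel and their ranges span $H_{k-1}$.

The next lemma adapts the Burnside–Jacobson density argument to matrices that vary with $k$. Its translation-invariant counterpart underlies the canonical form of matrix product states [10].

**Lemma 3.6 (Three Alternatives).** *A reduced chain with $\nu$ blocks has at least one of the following properties.*

*(a) On some tail, some block has an invariant family with $0\ne U_k\subsetneq H_k^\alpha$ for all $k$.*

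*(b) On some tail, for some $\alpha\ne\beta$, there are linear isomorphisms $g_k:H_k^\alpha\to H_k^\beta$ with $B_k^\beta(x)g_k=g_{k-1}B_k^\alpha(x)$.*

*(c) For every $s$ and all sufficiently large $t$, we have $\mathcal A_{s,t}=\bigoplus_\alpha\operatorname{Hom}(H_t^\alpha,H_s^\alpha)$.*

The ring structure enters through the following fact. It is a version of the statement in [3, Sect. 2.4] that the border subrank of iterated $r\times r$ matrix multiplication stabilizes at $r$. We include a direct proof because our closing rank is unrestricted.

**Lemma 3.7.** *For every $r$ there is a $\Lambda$ such that the form $\sum_{j=1}^{r+1}x_1(j)\cdots x_\Lambda(j)$ on $(\mathbb C^{r+1})^\Lambda$ is not a limit of ring forms with all inner ranks equal to $r$.*

These lemmas give the bound needed for Theorem 3.2.

**Theorem 3.8.** *For all $R$, $d$ and $\gamma>1$ there is a $C$ such that every admissible chain with $1\le\dim H_k\le d$ for all $k$ satisfies*
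$$
c_B(0,t)\le C\gamma^t\,r_1\cdots r_t\qquad(t\ge1).
$$

### 3.4 Well-conditioned cores and short rings

If a single core is well conditioned, the rate $P$ is attained explicitly. We apply the TT orthogonalization sweeps [9] starting from that core and moving outward, and then sample by Euclidean norms.

Fix $k_0\in[m]$, set $F_{k_0-1}$ and $F_{k_0}$ to identity matrices, and put $\tilde A_{k_0}=A_{k_0}$. Economy-size LQ and QR factorizations give
$$
\begin{aligned}
A_k(i)F_k&=F_{k-1}\tilde A_k(i), & \textstyle\sum_i\tilde A_k(i)\tilde A_k(i)^\intercal&=I, & k&=k_0-1,\dots,1,\\
F_{k-1}A_k(i)&=\tilde A_k(i)F_k, & \textstyle\sum_i\tilde A_k(i)^\intercal\tilde A_k(i)&=I, & k&=k_0+1,\dots,m.
\end{aligned}\tag{3.4}
$$

**Proposition 3.9.** *Suppose that the matrix with rows $\operatorname{vec}(A_{k_0}(i))^\intercal$ has full column rank and condition number $\kappa$. Then $p_k(i)\propto\|\tilde A_k(i)\|_F^2$ gives $\Delta(q)\le\kappa^2R_1\cdots R_N$.*

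Without such a core, the constant in (3.1) has to be large.

**Theorem 3.10.** *If all ranks equal $R$, then the supremum over all mode sizes and cores satisfies*
$$
\Big(\frac{R^2}{N-1}\Big)^{N-1}\le\sup\Delta^*\le R^{2N-2}.
$$

**Remark 3.2.** Taking $N-1=\lfloor R/e\rfloor$ shows that $C(R,\varepsilon)$ must grow at least exponentially in $R$ when $\varepsilon\le1$. The quadratic weights used in the proof come from Strassen's degeneration of matrix multiplication [12] and its higher-order versions [3, 14].

## 4 Examples

We compare the distributions on two explicit families with equal ranks $R\ge2$.

**Example I.** Let the first core have the slices $E_{ab}$, $a,b\in[R]$. Let every other core have the slices $E_{aa}$ and $\tau E_{ab}$, $a\ne b$, where $\tau>0$. The slices of each core are linearly independent, so the leverage-based distribution is uniform. As $\tau\to0$, we have $\Gamma\to I$, and the row $E_{11}E_{11}\cdots E_{11}$ has leverage score tending to $1$. The leverage-based distribution thus has $\Delta(q)\to R^{2N-2}$. The first core has $\kappa=1$, so Proposition 3.9 gives $\Delta(q)\le R^N$ for every $\tau$.

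**Example II.** Let the slices of the first core be an orthonormal basis $D_1,\dots,D_{R^2-1}$ of the traceless matrices, together with $\tau I$. Let every other core have the single slice $I$. All leverage scores equal $1$. A change of gauge multiplies the slices of the first core by invertible matrices $S$ and $T$ on the two sides, and
$$
\sum_j\|SD_jT\|_F^2=\|S\|_F^2\|T\|_F^2-\tfrac1R\|ST\|_F^2\ge\tfrac12\|ST\|_F^2.
$$
The Euclidean-based distribution therefore gives the last slice probability at most $2\tau^2$, and $\Delta(q)\ge1/(2\tau^2)$ in every gauge. So the weights $W_k$ in Algorithm 1 cannot be replaced by a choice of gauge.

## 5 Concluding Remarks

For bounded ranks, the worst-case price of sampling the cores independently is $e^{o(N)}R_1\cdots R_N$. This is essentially the square root of the best value available to one-core rules.

Two questions remain open. The first is to find explicit bounds for $L(R,\varepsilon)$ and $C(R,\varepsilon)$, which our proof does not provide. The second is whether, for fixed $R$, the factor $e^{o(N)}$ can be replaced by a polynomial in $N$, or even by a constant.

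## Appendix A. Proofs for lemmas and theorems

The lower bounds use two elementary observations.

**(O1)** Let $i$ be a random row index whose $k$-th coordinate is uniform on a set of size $n_k$. For every product distribution $q$, concavity of the logarithm gives $\mathbb E\log q(i)\le-\sum_k\log n_k$. Hence some value of $i$ has $q(i)\le\prod_kn_k^{-1}$.

**(O2)** Suppose that core $k$ has the slices $w_k(a,b)E_{ab}$, with $a\in[r_{k-1}]$, $b\in[r_k]$ and $w_k(a,b)>0$. The nonzero rows of $A$ then correspond to paths $z=(z_0,\dots,z_m)$. The row of $z$ is $w(z)E_{z_0z_m}$, where $w(z)=\prod_kw_k(z_{k-1},z_k)$. Thus $\Gamma$ is diagonal, and $\ell(z)=w(z)^2/\sum_{z'}w(z')^2$, where $z'$ runs over the paths with the same endpoints as $z$.

### A.1 Proof of Lemma 2.1

The estimate $\mathfrak g$ is unbiased, and $\|Z(:,i)A(i,:)(\Gamma^+)^{1/2}\|_F^2=\ell(i)\|Z(:,i)\|^2$. The expectation in the lemma therefore equals
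$$
\frac1{|\mathcal F|}\Big(\sum_{i:\ \ell(i)>0}\frac{\ell(i)}{q(i)}\|Z(:,i)\|^2-\|ZA(\Gamma^+)^{1/2}\|_F^2\Big).
$$
This gives the upper bound. If $Z$ is supported on one column $i$ attaining $\Delta(q)$, the expression equals $(\Delta(q)-\ell(i))\|Z\|_F^2/|\mathcal F|$, and $\ell(i)\le1$.

For (2.2), we use the matrix Chernoff inequality [13, Theorem 1.1] in the following form. Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $K$ and that their sum $S$ has mean $I$. Then $\Pr(\|S-I\|>\delta)\le2d\,e^{-\delta^2/(3K)}$ for $0<\delta<1$. Apply this to $(\Gamma^+)^{1/2}\mathfrak h(\Gamma^+)^{1/2}$ on the range of $\Gamma$, with $d\le R^2$ and $K=\Delta(q)/|\mathcal F|$. ∎

### A.2 Proof of Lemma 2.2

Write $i=(i',i'')$ and $f(i)=\operatorname{Tr}(A(i)Y)$. Applying (2.1) first in $i'$ and then in $i''$ gives
$$
|f(i',i'')|^2\le\ell'(i')\sum_{j'}|f(j',i'')|^2\le\ell'(i')\,\ell''(i'')\sum_{j',j''}|f(j',j'')|^2.
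$$
Maximizing over $Y$ proves the lemma. ∎

### A.3 Proof of Theorem 3.1

By Lemma 2.2, $\ell(i)$ is at most the product of the leverage scores of the individual cores. Those of core $k$ sum to at most $r_{k-1}r_k$, which gives the upper bound.

For the lower bound, we hide one important path behind a random gauge. Fix an integer $K\ge2$ and $\tau>0$. Choose $z_k\in[r_k]$ for $0\le k\le m$ and $h_k\in[K]^{r_k}$ for $0<k<m$, all uniformly and independently. Put
$$
h_k'(a)=h_k(a)-\mathbf 1[a\ne z_k]\quad(0<k<m),\qquad h_0'=0,\qquad h_m=0.
$$
Give core $k$ the slices $\tau^{h_k(b)-h'_{k-1}(a)}E_{ab}$. A path has weight $\tau^j$, where $j$ is the number of inner positions at which it differs from $z$. By (O2),
$$
\ell(z)\ge(1+R\tau^2)^{-m}.
$$

Core $k$, and hence $p_k$, is determined by $(h'_{k-1},h_k)$. For $k\ge2$, consider the event that all entries of $h'_{k-1}$ lie in $[K-1]$. It has probability $(1-1/K)^{r_{k-1}}$. Each such value of $h'_{k-1}$ arises from exactly one $h_{k-1}$ for each value of $z_{k-1}$. So, on this event, $(z_{k-1},z_k)$ is uniform conditionally on $(h'_{k-1},h_k)$. For $k=1$, it is always conditionally uniform.

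Since $-\log p_k\ge0$, concavity of the logarithm gives
$$
\mathbb E\big[-\log p_k(z_{k-1},z_k)\big]\ge(1-1/K)^R\log(r_{k-1}r_k).
$$
Summing over $k$, we find a realization with
$$
\log\Delta(q)\ge(1-1/K)^R\log Q-m\log(1+R\tau^2).
$$
Now let $K\to\infty$ and $\tau\to0$. ∎

### A.4 Proof of Lemma 3.4

The first inequality follows from (3.2) and the Cauchy–Schwarz inequality. For the second, define $W_k$ by $x^*W_kx=\|B_k(x)\|_F^2$. Its trace is at most $\dim H_k$ by (3.2). The third follows by multiplying two instances of (3.3).

For semicontinuity, let $(W_k)$ satisfy (3.3) with $\prod_k\operatorname{Tr}W_k<\theta$. Choose $\delta>0$ with $\prod_k\operatorname{Tr}(W_k+\delta I)<\theta$. On unit vectors $x_k$, the matrices $W_k+\delta I$ satisfy (3.3) with slack at least $\delta^{t-s}$. By uniform continuity and homogeneity, they satisfy (3.3) for all chains whose maps $B_{s+1},\dots,B_t$ are sufficiently close to the given ones. ∎

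### A.5 Proof of Lemma 3.5

For $u\in U_k$ and $w\in U_k^\perp$, we have
$$
\|B'_k(x)(u+w)\|^2\le\|B_k(x)u\|^2+\|B_k(x)w\|^2.
$$
So $B'$ satisfies (3.2). Let $D_k$ act as $1$ on $U_k$ and as $\tau$ on $U_k^\perp$. Then $D_s^{-1}B_{s,t}(x)D_t\to B'_{s,t}(x)$ as $\tau\to0$. Each form $v^*B'_{s,t}(x)u$ is thus a limit of such forms for $B$, and $B'$ is admissible.

Now fix $\gamma>1$, a corresponding $C\ge1$, and an integer $L\ge1$. For the window $J_l=\{(l-1)L+1,\dots,lL\}$, put
$$
\theta_l=2C\gamma^L\prod_{k\in J_l}r_k\ge1.
$$
Choose matrices $W_k$ that satisfy (3.3) for $B'$ on $J_l$, enlarged so that $\prod_{k\in J_l}\operatorname{Tr}W_k=\theta_l$. Set
$$
\tilde W_k=W_k+\frac{\operatorname{Tr}W_k}{LR^2}I,\qquad w_l(x)=\prod_{k\in J_l}x_k^*\tilde W_kx_k.
$$
Then $\prod_{k\in J_l}\operatorname{Tr}\tilde W_k=(1+1/L)^L\theta_l\le e\theta_l$. Let $O_l(x)$ be the off-diagonal part of $B_{(l-1)L,lL}(x)$. We have
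$$
\|B'_{(l-1)L,lL}(x)\|^2\le w_l(x),\qquad\|O_l(x)\|^2\le\prod_{k\in J_l}\|x_k\|^2\le(LR^2)^Lw_l(x).
$$

A product containing two off-diagonal parts vanishes. Hence
$$
B_{0,hL}=B'_{0,hL}+\sum_{l=1}^hB'_{0,(l-1)L}\,O_l\,B'_{lL,hL},
$$
and so
$$
\hat c_B(0,hL)\le\big(1+h(LR^2)^{L/2}\big)^2\,(2eC\gamma^L)^h.
$$
Each further site multiplies the cost by at most $R^2$, as the choice $W_k=I$ shows. Thus $\limsup_t\hat c_B(0,t)^{1/t}\le(2eC)^{1/L}\gamma$. Let $L\to\infty$ and then $\gamma\to1$. ∎

### A.6 Proof of Lemma 3.6

Each block is reduced, and so is every finite direct sum of copies of blocks. For an invariant family in a reduced chain, the kernel condition and the range condition give, respectively,
$$
U_k=0\ \Rightarrow\ U_{k+1}=0,\qquad\qquad U_k\ne H_k\ \Rightarrow\ U_{k+1}\ne H_{k+1}. \tag{A.1}
$$
Assume that (a) and (b) fail. We first note two consequences.

**(i)** An invariant family in one block that is nonzero for all large $k$ equals the block for all large $k$. This follows from (A.1) and the failure of (a).

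**(ii)** Suppose that $g_k\in\operatorname{End}(H_k^\alpha)$ satisfy $B_k^\alpha(x)g_k=g_{k-1}B_k^\alpha(x)$ on a tail. Then there is a scalar $\lambda$ with $g_k=\lambda I$ for all large $k$. Indeed, $\ker(g_k-\lambda I)$ is an invariant family for each $\lambda$. By (A.1), the spectra of the $g_k$ form a decreasing sequence of nonempty finite sets. Choose $\lambda$ in their intersection and apply (i).

Fix $s$. Choose an orthonormal basis $(v_j)$ of $H_s$ with $v_j\in H_s^{\alpha(j)}$. For $t>s$, let
$$
\mathcal N_t=\Big\{(u_j)\in\bigoplus_jH_t^{\alpha(j)}:\ \sum_jv_j^*Xu_j=0\ \text{ for all }X\in\mathcal A_{s,t}\Big\}.
$$
This is the annihilator of $\mathcal A_{s,t}$ in the dual of $\bigoplus_\alpha\operatorname{Hom}(H_t^\alpha,H_s^\alpha)$. It is an invariant family for $\bigoplus_jB^{\alpha(j)}$. By (A.1), property (c) follows once we show that some $\mathcal N_t$ is zero.

Suppose that none is. For a set $S$ of coordinates, let $\mathcal N_t^S$ consist of the elements of $\mathcal N_t$ supported in $S$. These spaces also form an invariant family. Choose a minimal $S$ such that $\mathcal N_t^S\ne0$ for all $t>s$.

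For $j\in S$, minimality and (A.1) give $\mathcal N_t^{S\setminus\{j\}}=0$ for large $t$. The coordinate projection $\pi_{j,t}:\mathcal N_t^S\to H_t^{\alpha(j)}$ is then injective. Its images form a nonzero invariant family, so by (i) it is bijective for large $t$.

Fix $j_0\in S$. The isomorphisms $\pi_{j,t}\pi_{j_0,t}^{-1}$ intertwine the blocks $\alpha(j_0)$ and $\alpha(j)$ on a tail. Since (b) fails, all $\alpha(j)$ with $j\in S$ equal one index $\alpha$. By (ii), these isomorphisms are eventually scalars $\lambda_j$, with $\lambda_{j_0}=1$. Thus, for large $t$,
$$
\Big(\sum_{j\in S}\lambda_jv_j^*\Big)Xu=0\qquad\text{for all }X\in\mathcal A_{s,t},\ u\in H_t^\alpha.
$$
The vectors $Xu$ span $H_s^\alpha$ because the chain is reduced. The functional in parentheses is nonzero on $H_s^\alpha$, a contradiction. ∎

### A.7 Proof of Lemma 3.7

Let $G$ be the symmetric group on $[r+1]$, and put $g=|G|$. For a multilinear form $T$ on $(\mathbb C^{r+1})^\Lambda$, define a function on $G^\Lambda$ by
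$$
\Phi_T(\sigma_1,\dots,\sigma_\Lambda)=\prod_{j=1}^{r+1}T(e_{\sigma_1(j)},\dots,e_{\sigma_\Lambda(j)}).
$$
Let $\Pi(\sigma)$ act on an $(r+1)$-fold tensor power by moving factor $j$ to position $\sigma(j)$. For a ring form $T$, put $\hat C_l=\bigotimes_jC_l(e_j)$. Then $\bigotimes_jC_l(e_{\sigma(j)})=\Pi(\sigma)^{-1}\hat C_l\,\Pi(\sigma)$, and therefore
$$
\Phi_T(\sigma)=\operatorname{Tr}\Big(\hat C_1\,\Pi(\sigma_1\sigma_2^{-1})\,\hat C_2\cdots\Pi(\sigma_{\Lambda-1}\sigma_\Lambda^{-1})\,\hat C_\Lambda\,\Pi(\sigma_\Lambda\sigma_1^{-1})\Big).
$$

The first $\Lambda-1$ permutation operators act on $(\mathbb C^r)^{\otimes(r+1)}$, where $\sum_\sigma\operatorname{sgn}(\sigma)\Pi(\sigma)=0$. Hence $\Phi_T$ lies in the span $\mathcal S$ of the functions
$$
\phi_1(\sigma_1\sigma_2^{-1})\cdots\phi_{\Lambda-1}(\sigma_{\Lambda-1}\sigma_\Lambda^{-1})\,\phi_\Lambda(\sigma_\Lambda\sigma_1^{-1}),
$$
where $\phi_1,\dots,\phi_{\Lambda-1}:G\to\mathbb C$ are orthogonal to $\operatorname{sgn}$ and $\phi_\Lambda$ is arbitrary. The space $\mathcal S$ does not depend on the closing rank, and $\dim\mathcal S\le g(g-1)^{\Lambda-1}$. By continuity, $\Phi_T\in\mathcal S$ also for limits of these ring forms.

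Suppose that the form in the lemma is such a limit. Permuting coordinates shows that the same holds for
$$
T_\pi=\sum_j\prod_lx_l(\pi_l(j)),\qquad\pi\in G^\Lambda.
$$
The function $\Phi_{T_\pi}$ is the indicator of the coset $\{(\pi_1\sigma,\dots,\pi_\Lambda\sigma):\sigma\in G\}$. There are $g^{\Lambda-1}$ disjoint cosets of this kind. So $g^{\Lambda-1}\le g(g-1)^{\Lambda-1}$, which is false for large $\Lambda$. ∎

### A.8 Proof of Theorem 3.8

Let $\Omega(d,\nu)$ be the set of pairs consisting of a rank sequence in $[R]$ and a chain that is admissible for it, has $\nu$ blocks, and satisfies $\dim H_k\le d$. Chains are written in orthonormal bases adapted to the blocks. We prove the following claim, whose case $\nu=1$ is the theorem.

> For every $\gamma>1$ there is a $C$ such that $\hat c_B(s,t)\le C\gamma^{t-s}$ for all $B\in\Omega(d,\nu)$ and all $s<t$.

The claim is trivial for $\nu=0$, where all spaces are zero, and for $\nu>d$, where the set is empty. Otherwise, by induction on $2d-\nu$, we may assume it for $\Omega(d,\nu+1)$ and $\Omega(d-1,\nu-1)$.

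Admissibility is preserved by passing to a tail, by deleting a direct summand, and by changing bases or inner products. By Lemma 3.5, it is also preserved by restriction to an invariant family and by compression to the orthogonal complement of one.

**Step 1: It suffices to treat one infinite chain at a time.** This is the compactness argument familiar from the joint spectral radius [1, 4]. Suppose that
$$
\liminf_{t\to\infty}\hat c_B(0,t)^{1/t}\le1\qquad\text{for each }B\in\Omega(d,\nu). \tag{A.2}
$$
At each site, there are finitely many choices of ranks and dimensions, and (3.2) confines $B_k$ to a compact set. Admissibility is a closed condition. So $\Omega(d,\nu)$ is compact in the product topology.

Fix $\gamma>1$. The sets $\{B:\hat c_B(0,t)<\gamma^t\}$, $t\ge1$, are open by Lemma 3.4, and they cover $\Omega(d,\nu)$ by (A.2). Hence those with $t\le M$ cover it, for some $M$.

Every tail of a member of $\Omega(d,\nu)$ is again a member. We can therefore cut any interval, from left to right, into pieces $(s',t']$ with $\hat c_B(s',t')<\gamma^{t'-s'}$, leaving fewer than $M$ sites. Lemma 3.4 gives the claim with $C=d^M$. It remains to prove (A.2).

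**Step 2: Passage to a reduced chain.** Fix $B\in\Omega(d,\nu)$. Suppose first that $B^\alpha_{0,t}$ vanishes identically for some $\alpha$ and $t$. Deleting that block leaves $c_B(0,t')$ unchanged for $t'\ge t$ and gives a member of $\Omega(d-1,\nu-1)$. So (A.2) holds.

Otherwise, define
$$
U_k^\alpha=\bigcap_{t\ge k}\operatorname{span}(\mathcal A_{k,t}H_t^\alpha),\qquad U_k=\bigoplus_\alpha U_k^\alpha.
$$
The spaces in each intersection are nonzero and decrease with $t$, so they stabilize. It follows that $U_k^\alpha\ne0$ and that the spaces $B_k(x)U_k^\alpha$, $x\in V$, span $U_{k-1}^\alpha$.

Suppose that $U_k\ne H_k$ for all large $k$. On a tail, the diagonal part with respect to $U$ then has the $\nu+1$ nonzero blocks $U^1,\dots,U^\nu,U^\perp$. The induction hypothesis and Lemma 3.5 give (A.2).

We may thus assume that $U_t=H_t$ for infinitely many $t$. Let
$$
K_k=\{u\in U_k:\ \mathcal A_{0,k}u=0\}.
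$$
This is an invariant family that respects the blocks, and $K_0=0$. No $U_k^\alpha$ is contained in $K_k$, because $\mathcal A_{0,k}U_k^\alpha$ spans $U_0^\alpha\ne0$.

Let $\bar B$ be the induced chain on $U_k/K_k$, which we identify with the orthogonal complement of $K_k$ in $U_k$. It belongs to $\Omega(d,\nu)$. It is reduced: the range condition is inherited from $U$, and if $u\in U_k$ satisfies $B_k(x)u\in K_{k-1}$ for all $x$, then $u\in K_k$.

Whenever $U_t=H_t$, we have $\|B_{0,t}(x)\|=\|\bar B_{0,t}(x)\|$, since $B_{0,t}(x)$ vanishes on $K_t$ and $K_0=0$. So (A.2) follows if $\bar B$ is subexponential.

**Step 3: Every reduced $B\in\Omega(d,\nu)$ is subexponential.** We consider the alternatives of Lemma 3.6.

*Case (a).* On a tail, the diagonal part with respect to the given family belongs to $\Omega(d,\nu+1)$. The induction hypothesis and Lemma 3.5 apply.

*Case (b).* Pass to a tail, so that the isomorphisms $g_k$ exist for all $k\ge0$. We replace the two equivalent blocks by one. Define a new Hilbert norm on $H_k^\alpha$ by
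$$
|u|_k^2=\sum_{i_1,\dots,i_k}\|B^\alpha_{0,k}(e_{i_1},\dots,e_{i_k})u\|^2,\qquad|u|_0=\|u\|.
$$
It is definite because the chain is reduced, and block $\alpha$ satisfies (3.2) with equality in these norms. Applying (3.2) in the original norms to the blocks $\alpha$ and $\beta$ gives
$$
|u|_k\le\|u\|,\qquad|u|_k\le\|g_0^{-1}\|\,\|g_ku\|.
$$
Let $\tilde B$ be obtained by deleting block $\beta$ and using the new norms on block $\alpha$. Then $\tilde B\in\Omega(d-1,\nu-1)$. The two inequalities above and the identity $B_{0,t}^\beta(x)g_t=g_0B_{0,t}^\alpha(x)$ imply
$$
\|B^\alpha_{0,t}(x)\|\le\|\tilde B^\alpha_{0,t}(x)\|,\qquad\|B^\beta_{0,t}(x)\|\le\|g_0\|\,\|g_0^{-1}\|\,\|\tilde B^\alpha_{0,t}(x)\|.
$$
The norm of a block diagonal map is the largest norm of its blocks. Hence $c_B(0,t)\le\|g_0\|^2\|g_0^{-1}\|^2\,c_{\tilde B}(0,t)$, and the induction hypothesis applies.

*Case (c).* We show that $\dim H_k\le r_k$ for all large $k$. By Lemma 3.4, $\hat c_B(0,t)$ is then bounded.

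Suppose that $\dim H_k>r_k$ for infinitely many $k$. Infinitely many of these $k$ share the same rank $r_k=r$ and the same block dimensions. Take $\Lambda$ from Lemma 3.7. By (c), we can choose $k_0<\dots<k_\Lambda$ among them such that each $\mathcal A_{k_{l-1},k_l}$ contains all block diagonal matrices. In particular, it contains $E_{jj}$ for $j\in[r+1]$.

Regard $B_{k_{l-1},k_l}$ as a linear map on $V^{\otimes(k_l-k_{l-1})}$, and choose a tensor $z_{l,j}$ that it maps to $E_{jj}$. Let $u$ and $v$ be the all-ones vectors. In the form $v^*B_{k_0,k_\Lambda}(x)u$, substitute $\sum_j\xi_l(j)z_{l,j}$ for the $l$-th group of variables. The result is
$$
\sum_{j=1}^{r+1}\xi_1(j)\cdots\xi_\Lambda(j).
$$
This substitution is a fixed linear map on forms. It sends each ring form with inner ranks $r_{k_0+1},\dots,r_{k_\Lambda-1}$ to a ring form with inner ranks $r_{k_1}=\dots=r_{k_{\Lambda-1}}=r$. Admissibility now contradicts Lemma 3.7. ∎

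### A.9 Proof of Theorem 3.2

Put $\gamma=\sqrt{1+\varepsilon}$, and let $C_0\ge1$ be the constant of Theorem 3.8 for $d=R^2$.

Consider one window $J$ of Algorithm 1, relabeled as $\{1,\dots,t\}$. Extend the maps $M_k$ complex-linearly to $V$. For $k>t$, redefine $r_k=r_t$ and $M_k(x)=x(1)I$. Let $H_0=\mathbb C$, and let $H_k$ be the space of multilinear forms
$$
f_Y(x_1,\dots,x_k)=\operatorname{Tr}\big(M_1(x_1)\cdots M_k(x_k)Y\big),\qquad Y\in\mathbb C^{r_k\times r_0},
$$
with the Euclidean norm of the coefficients. Since $A\ne0$, we have $1\le\dim H_k\le R^2$. Define
$$
B_k(x)f=f(\,\cdot\,,\dots,\cdot\,,x).
$$
This maps $f_Y$ to $f_{M_k(x)Y}\in H_{k-1}$ and satisfies (3.2) with equality.

Every linear functional on $H_s$ has the form $f_Y\mapsto\operatorname{Tr}(FY)$ for some matrix $F$. Its value on $B_{s,s'}(x)f_Y$ is
$$
\operatorname{Tr}\big(FM_{s+1}(x_{s+1})\cdots M_{s'}(x_{s'})Y\big).
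$$
This is a ring form with the required inner ranks, so $B$ is admissible.

The matrix $\sum_iy_k(i)y_k(i)^\intercal$ is the orthogonal projection onto the unpadded coordinates. Hence, for $f\in H_t$,
$$
\|f\|^2=\sum_{i_1,\dots,i_t}|f(y_1(i_1),\dots,y_t(i_t))|^2.
$$
As in (2.1), it follows that, for real $x$,
$$
\ell_J(x)=\max_{0\ne f\in H_t}\frac{|f(x)|^2}{\|f\|^2}=\|B_{0,t}(x)\|^2.
$$
Replacing a Hermitian $W_k\succeq0$ by its real part changes neither its trace nor its quadratic form on real vectors. Thus the infimum in Step 3 of the algorithm is at most $c_B(0,t)$. Returning to the original labels, Theorem 3.8 gives
$$
\lambda_J\le2C_0\gamma^{|J|}\prod_{k\in J}r_k.
$$

Since $\sum_iy_k(i)^\intercal W_ky_k(i)\le\operatorname{Tr}W_k=1$, we have $p_k(i)\ge y_k(i)^\intercal W_ky_k(i)$. The normalizing sums are positive, because each window has a nonzero row and $\lambda_J<\infty$. Lemma 2.2 now gives
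$$
\Delta(q)\le\prod_J\lambda_J\le(2C_0)^{\lceil m/L\rceil}\gamma^mP.
$$
Choosing $L$ with $(2C_0)^{1/L}\le\gamma$ proves (3.1) with $C=2C_0$.

For the lower bound, let the slices of each core be all its matrix units. By (O2), every path has leverage score $1/(r_1\cdots r_{m-1})$. Apply (O1) to a uniformly random path. For each product distribution, some path has probability at most $1/Q$. Therefore $\Delta^*\ge Q/(r_1\cdots r_{m-1})=P$. ∎

### A.10 Proof of Corollary 3.3

The first statement follows from Theorem 3.2 and Lemma 2.1.

For the second, let the first core have the slices $E_{ab}$, $a,b\in[R]$, and let every other core have the slices $E_{bb}$, $b\in[R]$. Each matrix unit occurs exactly once as a row of $A$, and all other rows vanish. So $\Gamma=I$. By (O1), one of these $R^2$ rows has probability at most $R^{-2}R^{-(m-1)}=R^{-N}$. A batch of size at most $R^N/2$ misses it with probability at least $1/2$, and then $\mathfrak h$ is singular. ∎

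### A.11 Proof of Proposition 3.9

By (3.4), $A(i)=F_0\tilde A(i)F_m$, where $\tilde A(i)=\tilde A_1(i_1)\cdots\tilde A_m(i_m)$. By (2.1), $\ell(i)$ is therefore at most the leverage score formed from the new cores.

Write $\tilde A(i)=S\,A_{k_0}(i_{k_0})\,T$, where $S$ and $T$ are the products to the left and to the right of $k_0$. Summing over their indices, (3.4) gives $\sum SS^\intercal=I$ and $\sum T^\intercal T=I$. Let $\sigma$ be the smallest singular value of the matrix in the statement. Then
$$
\sum_i|\operatorname{Tr}(\tilde A(i)Y)|^2\ge\sigma^2\sum_{S,T}\|TYS\|_F^2=\sigma^2\|Y\|_F^2.
$$
Hence
$$
\ell(i)\le\sigma^{-2}\|\tilde A(i)\|_F^2\le\sigma^{-2}\prod_k\|\tilde A_k(i_k)\|_F^2.
$$
The sum $\sum_i\|\tilde A_k(i)\|_F^2$ is at most $r_{k-1}$ for $k<k_0$ and at most $r_k$ for $k>k_0$. For $k=k_0$, it is at most $\kappa^2\sigma^2r_{k_0-1}r_{k_0}$. Multiplying these bounds gives $\Delta(q)\le\kappa^2P$. ∎

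### A.12 Proof of Theorem 3.10

The upper bound is contained in Theorem 3.1. For the lower bound, give every core the slices $\tau^{(a-b)^2}E_{ab}$, $a,b\in[R]$. A path $z$ then has weight $\tau^{\sum_k(z_k-z_{k-1})^2}$.

If $z_0\equiv z_m\pmod m$, the arithmetic progression from $z_0$ to $z_m$ is the unique path with these endpoints that minimizes the exponent. By (O2), its leverage score tends to $1$ as $\tau\to0$.

Let $M$ be the number of these progressions. It is the sum of the squared sizes of the residue classes modulo $m$ in $[R]$, so $M\ge R^2/m$. A progression is determined by any two consecutive terms. Hence the $M$ progressions use $M$ different slices in every core.

By (O1), every product distribution gives one of them probability at most $M^{-m}$. Therefore
$$
\liminf_{\tau\to0}\Delta^*\ge M^m\ge(R^2/m)^m.
$$
Since $m=N-1$, this is the stated bound. ∎
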